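# A note on the universality of kernel classifiers with margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that kernel classifiers with margin can reproduce every efficient algorithm for learning linear classifiers. For each such algorithm we construct a kernel, independent of the data distribution, with which the Support Vector Machine (SVM) returns the classifier of that algorithm. The machine needs only polynomially many independent examples, each carrying one irrelevant random attribute. An analogous result holds for every monotone loss of the slack variables. It follows that one explicit family of kernels lets the SVM learn halfspaces under Massart noise, and lets it learn them agnostically if and only if NP ⊆ BPP. We also show that finding the regularization parameter with the smallest validation error is NP-hard.

## 1 Introduction

The generalization performance of kernel classifiers is usually explained by geometric quantities, such as the norm of the solution, the radius of the data and the margins of the examples [3, 13, 14, 17]. Evgeniou and Pontil [10] bounded it using arbitrary powers of the slack variables, and ended with two questions. Is the performance really controlled by the slack variables, or by other geometric quantities? And how should the amount of regularization be chosen?

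We show that, for general kernels, both questions are computational. An SVM can have the performance of any efficient learner of linear classifiers, while its norm and its slack variables reveal essentially nothing about the data.

We study the two classification machines of [10]:

$$\min \sum_{i=1}^m h(\xi_i)\quad\text{subject to}\quad \|f\|_K^2\le A^2, \tag{1}$$

$$\min \sum_{i=1}^m h(\xi_i)+\lambda\|f\|_K^2 . \tag{2}$$

The notation is as follows.

- The training set consists of $m$ independent examples $(\mathbf x_i,y_i)$, with $y_i\in\{-1,1\}$.
- $f$ belongs to the Reproducing Kernel Hilbert Space of a kernel $K(\mathbf x,\mathbf x')=\langle\Phi(\mathbf x),\Phi(\mathbf x')\rangle$.
- $y_if(\mathbf x_i)$ is the margin of example $i$, and $\xi_i=(1-y_if(\mathbf x_i))_+$ is its slack variable.
- $R^{msc}(f)=\Pr\{yf(\mathbf x)\le0\}$ is the expected misclassification error.

A *loss* $h$ is a nondecreasing, lower semicontinuous function on $[0,\infty)$ that vanishes at $0$ and only there. The main examples are:

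- the soft margin loss $h(\xi)=\xi$, which gives the SVM;
- the nonlinear soft margin losses $h(\xi)=\xi^\sigma$, $\sigma>0$;
- the hard margin loss $h(\xi)=\mathbf 1\{\xi>0\}$.

By the *hard margin SVM* we mean the function of smallest norm whose slack variables are all zero.

The algorithms that we reproduce are the following.

**Definition 1.1** *Let $X=\{-1,1\}^b$ and $\psi:X\to[-1,1]^d$. A linear learner is a circuit of NAND gates that maps a sample $S\in(X\times\{-1,1\})^n$ to weights*

$$w_k(S)=\sum_{r=1}^{\ell}2^{-r}\,\frac{p_{kr}-q_{kr}}2,\qquad k=1,\dots,d, \tag{3}$$

*where $p_{kr},q_{kr}\in\{-1,1\}$ are its output bits. Its classifier is the sign of $g_S(x)=\langle w(S),\psi(x)\rangle$. It has size at most $s$ if it has at most $s$ inputs, gates and outputs in total.*

Every polynomial time algorithm that outputs a rational weight vector gives, after rescaling, a linear learner of polynomial size. It need not be convex or stable, or use margins in any way. Two conventions are needed to compare it with a kernel machine.

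First, the machine receives inputs $\mathbf x=(x,\omega)$. The pair $(x,y)$ follows an arbitrary distribution $P$, and the *tag* $\omega$ is uniform on a finite set $\Omega$ and independent of $(x,y)$. Tags carry no information and can be drawn by the user. A randomized learner is covered by appending its coins to $x$ as further irrelevant bits.

Second, negating all labels negates the solutions of (1) and (2), so we give the learner the same symmetry. Let $S\sim P^n$, let $\tau$ be an independent uniform sign, and let $\tau S$ be $S$ with all labels multiplied by $\tau$. We call

$$g=\tau\,g_{\tau S} \tag{4}$$

a *run* of the learner. Any guarantee that the learner has both for $P$ and for $P$ with negated labels holds for $g$.

Two known results will be used, in the applications only. A distribution has *Massart noise* of rate $\kappa<1/2$ if there is a halfspace such that, conditionally on each $x$, the label disagrees with it with probability at most $\kappa$.

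**Theorem 1.1 (Chen, Koehler, Moitra and Yau [5])** *There is a randomized algorithm that, for every distribution on $X\times\{-1,1\}$ with Massart noise of rate $\kappa$, runs in time polynomial in $b$ and $1/\epsilon$ and with probability at least $1-\epsilon$ outputs a halfspace of error at most $\kappa+\epsilon$.*

**Theorem 1.2 (see Guruswami and Raghavendra [12])** *Given labelled points of $\{-1,1\}^b$, it is NP-hard to find a halfspace that misclassifies as few of them as possible.*

## 2 Main results

Below, $s_0$ is a sufficiently large absolute constant. The size bound $s$ can always be increased, so it also serves as the accuracy parameter. We have not tried to optimize exponents. Each feature map that we construct can be computed from the circuit, $x$, $\omega$ and $\psi(x)$ in time polynomial in $m$.

**Theorem 2.1** *Consider a linear learner of size at most $s$, where $s\ge s_0$, and let $m\ge s^{30}$. There are a set of tags $\Omega$, a subset $\Omega_0$ with $|\Omega_0|\ge(1-1/s)|\Omega|$, a number $\rho>0$, and a feature map $\Phi$ of dimension at most $s^8$ with $\|\Phi\|\le2$, that have the following property.*

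*For every $P$, the training set can be coupled with a run $g$ of the learner so that, with probability at least $1-1/s$,*

$$f(x,\omega)=\rho\,g(x)\qquad\text{for all }x\in X,\ \omega\in\Omega_0 . \tag{5}$$

*Here $h(\xi)=\xi$, and (5) holds simultaneously for every solution $f$ of (1) with $A\ge2$ and every solution of (2) with $0\le\lambda\le m^{1/3}$. In particular $|R^{msc}(f)-R^{msc}(g)|\le1/s$.*

**Proof**

The tag gives each example a role. A few examples are stored as the input of the learner. Others are held at the corner of the soft margin loss, where, whatever their labels, they force one coordinate of $f$ to be the median of three linear forms in earlier coordinates. Medians suffice to evaluate the learner.

*The circuit.* Write $[t]$ for the median of $t$, $1$ and $-1$, and represent true by $1$ and false by $-1$. We use real variables $a_j$, called *wires*. The wire $a_0$ has level $l_0=0$ and is meant to equal 1. Every other wire has a level $l_j\ge1$ and a linear form $L_j$ in the wires of lower level.

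- Level 1 consists of $s^6$ *slots* of $b+1$ wires each, all with $L_j=0$. A slot is meant to be zero if it is empty, and to have the signs of $(y,yx)$ if it holds the example $(x,y)$.
- Level 2 has two wires for each slot wire $a_t$, with forms $2a_t-a_0$ and $-2a_t-a_0$. If $a_0=1$, and either $a_t=0$ or $|a_t|\ge1$, the two values $[L_j]$ are bits telling whether $a_t$ is positive and whether it is negative.
- The higher wires have forms $a_0-a_p-a_q$, so that $[L_j]$ is the NAND of the bits $a_p,a_q$. They extract the examples in the first $n$ occupied slots and apply the learner to them.

Scanning the slots with a unary counter takes $O(s)$ gates per slot, so there are at most $s^8$ wires. Let $\Delta$ be the highest level, and let $W_k(a)$ be the linear form (3) in the output wires.

*The kernel.* Set $\eta=m^{-2}$, $\rho=\eta^{5(\Delta+1)}$ and $M=s$. We parametrize $f$ by the vector $a$, with squared norm $\sum_j\eta^{6l_j}a_j^2$. Thus prescribing $f(\mathbf x)=\sum_jz_ja_j$ means taking $\Phi(\mathbf x)=(\eta^{-3l_j}z_j)_j$. The roles are as follows.

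| Role of the tag | $f(x,\omega)$ | Probability |
|---|---|---|
| pin | $\pm a_0$ | $1/(4s)$ for each sign |
| gate $(j,U)$ | $\pm a_0\pm\eta^{5l_j}U(a)$ | $M/m$ for each of the four sign patterns |
| slot with wires $a_{(0)},\dots,a_{(b)}$ | $\eta^4\big(a_{(0)}+\sum_{t=1}^bx_ta_{(t)}\big)$ | $1/(s^4m)$ for each slot |
| idle | $\rho\sum_k\psi_k(x)W_k(a)$ | the remainder |

There is a gate role for each wire $j\ne0$ and each of the three forms

$$U=a_j-L_j(a),\qquad U=a_j-a_0,\qquad U=a_j+a_0 .$$

All probabilities are multiples of $1/(4s^4m)$, so a uniform tag realizes them. The idle tags form $\Omega_0$. The bounds on $|\Omega_0|$ and $\|\Phi\|$ follow from the table.

*The training set.* From now on, the signs of a pin or gate example are those in its margin $yf(\mathbf x)$. Since the sign patterns are equally likely and closed under negation, multiplying by $y$ does not change their distribution. Let $N_+$ and $N_-$ be the numbers of pins with margins $a_0$ and $-a_0$. With probability at least $1-1/s$:

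- (a) each pattern of each gate role occurs between $0.95M$ and $1.05M$ times;
- (b) no slot receives two examples, and at least $n$ slots receive one;
- (c) $N_+$, $N_-$ and $|N_+-N_-|$ all exceed $3m^{1/3}$.

Indeed, a collision in a slot has probability at most $m^2s^6/(s^4m)^2=s^{-2}$. Given that there are at least $m/(4s)$ pins, $N_+-N_-$ is a simple random walk with that many steps. It then lies in $[-3m^{1/3},3m^{1/3}]$ with probability $O(s^{1/2}m^{-1/6})$. The other requirements fail with probability $e^{-\Omega(s)}$, by Chernoff bounds.

Let $S$ be the examples in the first $n$ occupied slots, and let $\tau$ be the sign of $N_+-N_-$. When they are undefined, complete them by independent draws. Given the roles without their signs, the slot examples are independent draws from $P$ and the pin signs are independent and uniform. Hence $(S,\tau)$ defines a run (4).

Assume (a)–(c). By negating all labels if necessary, we may take $\tau=1$. The number $G$ of gate examples satisfies $2G\le26s^9\le m^{1/3}$, so the following lemma applies.

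**Lemma 2.1** *Let $m\ge100$, $M\ge1$ and $0\le\lambda\le m^{1/3}$, and let the coefficients of each $L_j$ have absolute sum at most $m$. Suppose that (a) holds, that $N_->2G$, and that $N_+-N_->2G+2\lambda$. Then every solution of (2) with $h(\xi)=\xi$ has $a_0=1$. Moreover $a_j=[L_j(a)]$ for every wire of positive level that is not in an occupied slot and satisfies $\eta^{5l_j}(|L_j(a)|+1)<2$.*

To prove the lemma, let $z_i(a)$ be the margin of example $i$. At a solution there are $\alpha_i\in[0,1]$, equal to 1 if $z_i(a)<1$ and to 0 if $z_i(a)>1$, such that

$$2\lambda\eta^{6l_j}a_j=\sum_i\alpha_i\frac{\partial z_i}{\partial a_j}\qquad\text{for all }j. \tag{6}$$

For $j=0$ only pins and gates contribute, and the gates contribute at most $2G$ in absolute value. If $a_0<1$, the right side is at least $N_+-N_--2G>2\lambda$. If $a_0>1$, it is at most $-N_-+2G<0$. Both contradict (6), so $a_0=1$.

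For a gate role $(j,U)$ define

$$F_U=\frac1M\sum_i\alpha_i\varsigma_i,$$

where the sum is over the examples of that role and $\varsigma_i$ is the sign of $U$ in $z_i$. If $U(a)>0$, both patterns with $\varsigma_i=-1$ have $\alpha_i=1$, and the pattern $(+,+)$ has $\alpha_i=0$. By (a), and by symmetry for $U(a)<0$,

$$U(a)>0\ \Rightarrow\ F_U\le-0.85,\qquad U(a)<0\ \Rightarrow\ F_U\ge0.85 . \tag{7}$$

If $\eta^{5l_j}|U(a)|<2$, the two patterns containing $-a_0$ have $\alpha_i=1$ and cancel to within $0.1$. The other two together contribute at most $1.05$ in absolute value. Hence

$$\eta^{5l_j}|U(a)|<2\ \Rightarrow\ |F_U|\le1.15 . \tag{8}$$

Dividing (6) by $M\eta^{5l_j}$ gives

$$\nu_ja_j=\sum_UF_U+\phi_j+e_j,\qquad \nu_j=\frac{2\lambda\eta^{l_j}}M\in[0,0.01]. \tag{9}$$

The sum is over the three gate roles of wire $j$. The term $\phi_j$ comes from a slot example, and is zero outside occupied slots. The term $e_j$ comes from gates of higher level and from idle examples. Each of these has a coefficient on $a_j$ of size at most $m\eta^{5(l_j+1)}$, so $|e_j|\le m^2\eta^5\le0.01$.

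Now take $j$ as in the lemma, and suppose that $a_j>[L_j(a)]$. At least two of the three values $U(a)$ are positive. The third is either positive or at most $|L_j(a)|+1$ in absolute value. By (7) and (8), $\sum_UF_U\le-0.55$. The left side of (9) is at least $-0.01$, because $a_j>-1$. This is a contradiction. The case $a_j<[L_j(a)]$ is symmetric, and the lemma follows.

*The slots.* By the lemma, the wires of an empty slot are zero. Consider a slot holding $(x,y)$, and put $\zeta=(y,yx)$ and $c_t=\zeta_ta_{(t)}$. The example has margin $\eta^4\sum_tc_t$. If its coefficient in (6) is $\alpha$, multiplying (9) by $\zeta_t$ gives, for every $t$,

$$\frac{\alpha}{M\eta}=\frac{2\lambda\eta}M\,c_t+\pi_t+e_t',\qquad \pi_t=-\zeta_t\sum_UF_U,\quad |e_t'|\le0.01 . \tag{10}$$

The three values of $\zeta_tU(a)$ are $c_t$, $c_t-1$ and $c_t+1$. By (7) and (8),

$$\pi_t\le-0.55\ \text{ if }c_t<0,\qquad \pi_t\le1.45\ \text{ if }0\le c_t<1,$$
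$$\pi_t\ge0.55\ \text{ if }c_t=1,\qquad \pi_t\ge2.55\ \text{ if }c_t>1 .$$

The left side of (10) is nonnegative, so no $c_t$ is negative. Suppose that some $c_t<1$. Then the left side is at most $1.47$, so $\alpha<1$ and the margin is at least 1. This forces $c_{t'}>1$ for another index $t'$, and (10) for $t'$ makes the left side at least $2.54$, a contradiction.

Thus all $c_t\ge1$. Now (10) gives $\alpha>0$, so the margin is at most 1, and

$$1\le\zeta_ta_{(t)}\le\eta^{-4}.$$

*Conclusion.* Lemma 2.1 now applies to level 2, and by induction to all higher levels. The wires therefore evaluate the circuit exactly, and $W_k(a)=w_k(S)$. This proves (5) for machine (2).

For $1\le\lambda\le m^{1/3}$, equation (10) also gives $c_t\le\eta^{-2}$, and hence

$$1\le\|f\|_K^2\le1+s^8\eta^2\le1+1/m . \tag{11}$$

By Lagrange duality, a solution of (1) solves (2) for some $\lambda\ge0$, with $\|f\|_K=A$ if $\lambda>0$. The norm of the solution of (2) is nonincreasing in $\lambda$. So if $A\ge2$, then (11) forces $\lambda<1$, and (5) holds for machine (1) as well. □

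The dimension in Theorem 2.1 is much smaller than $m$, and both the radius and the norm can be at most 2. For $1\le\lambda\le m^{1/3}$, every slack variable is within $1/m$ of 0, 1 or 2. The value is determined by the role and the signs of the example, whose distribution does not depend on $P$. Up to this accuracy, the norm and the margin distribution are the same whether the learner is perfect or always wrong.

The proof used the corner of the soft margin loss, and the scale $\rho$ of the predictions is very small. If the radius may be large, neither feature is needed. The next theorem covers every loss, including the general monotone losses proposed in [10], and reproduces the predictions of the learner at their original scale.

**Theorem 2.2** *Consider a linear learner of size at most $s$, where $s\ge s_0$, and let $m\ge s^{30}$. There are a set of tags $\Omega$ and a feature map of dimension at most $2m^3$ with the following property.*

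*For every $P$, the training set can be coupled with a run $g$ so that the following holds with probability at least $1-1/s$. Let $f$ be the hard margin SVM, or any solution of (2) with any loss $h$ and $0<\lambda<h(2^{-3s})/m$. Then, for some $\rho\in[0.99,1.01]$,*

$$|f(x,\omega)-\rho\,g(x)|\le2^{-2s}\qquad\text{for all }x\in X \tag{12}$$

*and for a fraction at least $1-1/s$ of the tags $\omega$.*

**Proof**

We first show that a machine which nearly interpolates can evaluate a feedforward network whose units are the training examples. We then build the learner from these units. Put $B=2^{4s}$ and $\gamma=2^{-3s}$.

*The network.* Take a finite set of *channels* $c$, each with a level $l_c\in\{1,\dots,\Delta\}$. Each input $\mathbf x$ will have:

- a level $l(\mathbf x)\in\{1,\dots,\Delta\}$;
- a *write vector* $p(\mathbf x)$, supported on channels of that level;
- a *read vector* $r(\mathbf x)$, supported on channels of lower level.

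Both vectors have $\ell_1$ norm at most $B$. Besides a role, the tag contains an independent uniform index in $\{1,\dots,m^3\}$.

Let $\Lambda$ be the smallest positive integer with $3B^2(3mB^2)^\Delta\Lambda^{-2}\le\gamma/2$. The feature vector has one coordinate for each channel, equal to

$$\Lambda^{2l_c}\big(\Lambda^{-1}p_c(\mathbf x)+\Lambda\,r_c(\mathbf x)\big).$$

It also has one coordinate for each index, equal to $\Lambda^{2l(\mathbf x)}$ at the index of $\mathbf x$ and to zero at the others.

The training indices are distinct with probability at least $1-1/m$. In that case the index coordinates give a function with zero slack and squared norm at most $m$. A solution $f$ therefore has $h(\xi_i)\le\lambda m$, and so $\xi_i<\gamma$. Since $h$ is monotone, $f$ has the smallest norm among the functions whose margins are at least $1-\xi_i$. Both conclusions also hold for the hard margin SVM.

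The optimality conditions of this minimum norm problem give

$$f=\sum_j\Lambda^{-4l(\mathbf x_j)}\beta_jK(\mathbf x_j,\cdot),\qquad y_j\beta_j\ge0,$$

with $\beta_j=0$ unless constraint $j$ is tight. Let $u$ be the part of $f$ that comes from the channel coordinates. Then $f(\mathbf x_i)=\beta_i+u(\mathbf x_i)$, and consequently

$$y_i\beta_i=\big(1-\xi_i-y_iu(\mathbf x_i)\big)_+ . \tag{13}$$

At an input whose index is not in the training set, $f=u$.

Writing $l=l(\mathbf x_j)$, the coefficient of $\beta_j$ in $u(\mathbf x)$ is

$$\sum_{l_c=l}\big(\Lambda^{-2}p_c(\mathbf x)+r_c(\mathbf x)\big)p_c(\mathbf x_j)+\sum_{l_c<l}\Lambda^{4(l_c-l)}\big(p_c(\mathbf x)+\Lambda^2r_c(\mathbf x)\big)r_c(\mathbf x_j).$$

This differs from $\langle r(\mathbf x),p(\mathbf x_j)\rangle$ by at most $3B^2\Lambda^{-2}$. With $o=\sum_j\beta_jp(\mathbf x_j)$ we obtain

$$|u(\mathbf x)-\langle r(\mathbf x),o\rangle|\le E,\qquad E=3B^2\Lambda^{-2}\sum_j|\beta_j| . \tag{14}$$

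Let $T_l$ be the sum of the $|\beta_j|$ over examples of level at most $l$, with $T_0=0$. By (13) and (14),

$$T_l\le T_{l-1}+m(1+E+B^2T_{l-1}),$$

so $T_l\le(3mB^2)^l(1+E)$ by induction. The choice of $\Lambda$ gives $E\le\gamma(1+E)/2$, and hence $E\le\gamma$.

Call a linear form in $o$ a *signal*. By (14), an example can read any signal from lower levels with error at most $\gamma$. In particular, linear combinations of signals require no examples.

*Clipping a signal.* Given a signal $v=\langle r,o\rangle$, add a channel $c$ at a new level. Add a role at that level, with a sign $\varsigma$, write vector $\varsigma e_c/(2s^7)$ and read vector $\varsigma r$. Each sign has probability $s^7/m$.

Let $n_\pm$ count the examples of this role with $y_i\varsigma_i=\pm1$, and put $\varepsilon=s^{-3}$. Except with probability $e^{-\Omega(s)}$, both counts lie within a factor $1\pm\varepsilon/2$ of $s^7$. By (13) and (14), the new signal $v'=-o_c$ is within $4\gamma$ of

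$$\frac{n_-(1+v)_+-n_+(1-v)_+}{2s^7}.$$

Since $(1+v)_+-(1-v)_+=v+[v]$,

$$\Big|v'-\frac{v+[v]}2\Big|\le\varepsilon(1+|v|).$$

Treating $|v|\le1$ and $|v|>1$ separately, this implies

$$(|v'|-1)_+\le0.6\,(|v|-1)_++2\varepsilon,\qquad \big|[v']-[v]\big|\le2\varepsilon .$$

A chain of $s^2$ such roles therefore produces a signal $C(v)$ with

$$|C(v)-[v]|\le0.6^{s^2}|v|+(2s^2+5)\varepsilon\le0.01\qquad\text{whenever }|v|\le B. \tag{15}$$

Each use of $C$ below has its own chain.

*Evaluating the circuit.* At level 1 we place slots and pins, all with zero read vector. The slots have the same number and probabilities as in Theorem 2.1, and a slot example writes $(1,x)$ on the $b+1$ channels of its slot. Under (b), an empty slot holds zero, and by (13) an occupied slot holds $(y,yx)$ to within $2\gamma$.

A pin writes $\varsigma=\pm1$ on one further channel $c_0$, each sign having probability $s^4/m$. With probability $1-O(s^{-2})$ there are at most $4s^4$ pins and the integer $\sum y_i\varsigma_i$ over the pins is nonzero. Let $\tau$ be its sign. As before, $(S,\tau)$ defines a run, and we may assume that $\tau=1$. Then $1/2\le o_{c_0}\le5s^4$, and the signal $a_0=C(2o_{c_0})$ lies in $[0.99,1.01]$.

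Use the slot channels as the level 1 wires of the circuit of Theorem 2.1, and define its other wires as the signals $a_j=C(2L_j(a))$. The exact value of each of these forms $L_j$ belongs to $\{\pm1,\pm3\}$. By (15) and induction, every wire is within $0.01$ of its correct value.

*Removing the errors.* Let $v$ be an output wire with correct value $\pi\in\{-1,1\}$. Then $|v-\pi a_0|\le\delta$ for $\delta=2^{-5}$. Replace $v$ by

$$v'=v-\delta\Big(C\Big(\frac{v-a_0}\delta\Big)+C\Big(\frac{v+a_0}\delta\Big)-v\Big).$$

One argument of $C$ is $(v-\pi a_0)/\delta\in[-1,1]$. The other has sign $\pi$ and absolute value between 1 and $3/\delta$. Using (15) and $|v-\pi|\le0.05$, we get

$$|v'-\pi a_0|\le0.07\,\delta\le\delta/2 .$$

Repeat this step, halving $\delta$ each time. After $3s$ rounds every output wire is within $\gamma$ of $\pi a_0$.

All remaining tags are idle. They lie at the top level, write nothing, and read $\sum_k\psi_k(x)W_k$ from the corrected output wires. At an idle tag whose index is not in the training set,

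$$|f(x,\omega)-a_0\,g(x)|\le(d+1)\gamma\le2^{-2s}.$$

Finally, all read and write vectors have $\ell_1$ norm $O(2^{3s})$, which is at most $B$. There are at most $2s^8$ chains, and their roles have total probability at most $4s^{17}/m$. The idle tags with unused index thus form a fraction at least $1-1/s$. The exceptional events have total probability $O(s^{-2})$. □

On the event of Theorem 2.2, all slack variables are below $2^{-3s}$. The channel part of a feature vector has norm at most $2B/\Lambda$ times that of its index part, so the cosine between any two training points is also below $2^{-3s}$ in absolute value. For every learner and every $P$, the machine appears to be fitting orthogonal points.

The dependence of the kernel on the learner can be removed. Call a *halfspace problem* a family $\mathcal P$ of distributions, over all $b$, together with a target error $e(P)$, both invariant under negating the labels. It is *tractable* if some randomized algorithm, in time polynomial in $b$ and $1/\epsilon$, outputs for every $P\in\mathcal P$ a halfspace of error at most $e(P)+\epsilon$ with probability at least $1-\epsilon$.

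**Corollary 2.1** *There are explicit kernels $K_{b,k}$ and sample sizes $m_{b,k}$, with dimension, evaluation time and sample size polynomial in $b$ and $k$, for which the following holds. Say that the SVM solves a halfspace problem if there is a polynomial $q$ such that, for all $P\in\mathcal P$ and $k\ge q(b,1/\epsilon)$, the SVM with kernel $K_{b,k}$, $\lambda=1$ and $m_{b,k}$ tagged examples has error at most $e(P)+\epsilon$ with probability at least $1-\epsilon$. Then the SVM solves a halfspace problem if and only if the problem is tractable. In particular:*

- *it reaches error $\kappa+\epsilon$ under Massart noise of rate $\kappa$, for every distribution of $x$ and with no margin assumption;*
- *it solves the agnostic problem, in which $\mathcal P$ contains all distributions and $e(P)$ is the error of the best halfspace, if and only if* NP ⊆ BPP.

*With a second family of kernels, the same is true of every machine in Theorem 2.2.*

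**Proof**

We use Levin's idea of running all programs [15], with $\psi(x)=(1,x)$. The learner $\mathcal U_{b,k}$ takes $k+k^3$ examples. It runs each of the first $k$ programs, with each accuracy $1,1/2,\dots,1/k$, for $k$ steps on the first $k$ examples. Among the integer weight vectors produced, it keeps one with the fewest errors on the other $k^3$ examples.

Before the comparison it doubles each weight vector and adds 1 to the constant term. This does not increase the error, and it ensures that the classifier never vanishes. By Hoeffding's inequality, the chosen halfspace is within $2/k$ of the best candidate, except with probability $2k^2e^{-2k}$.

After scaling its weights by a power of 2, $\mathcal U_{b,k}$ is a linear learner with a size bound $s\ge k$ polynomial in $b$ and $k$. Apply Theorem 2.1 or Theorem 2.2 with $m=s^{30}$, including the coins of the learner in the tag. We have $|g|\ge2^{-s}$ everywhere, so (12) preserves signs just as (5) does. In both cases

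$$|R^{msc}(f)-R^{msc}(g)|\le1/k\quad\text{with probability at least }1-1/k. \tag{16}$$

If a problem is tractable, its algorithm is among the candidates once $k$ is polynomially large, and (16) shows that the machine solves it. Conversely, if the machine solves it, then by (16) so does a run of $\mathcal U_{b,k}$, which outputs a halfspace in polynomial time.

The first special case is Theorem 1.1. For the second, halfspaces on $X$ have integer weights of polynomial length. If NP ⊆ BPP, the empirical error can therefore be minimized in randomized polynomial time, and the VC bound makes the agnostic problem tractable. Conversely, apply an agnostic learner to the uniform distribution on $N$ given examples, with $\epsilon<1/(3N)$. It finds a halfspace with the fewest errors, so NP ⊆ BPP by Theorem 1.2. □

We turn to the choice of $A$ and $\lambda$. A circuit can take the regularization parameter itself as its input. No tags or sampling are involved in the next result.

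**Theorem 2.3** *Let $h(\xi)=\xi$ and let the kernel be linear. Given a training set and one validation example, with rational coordinates, it is NP-hard to decide whether some $\lambda>0$ makes the solution of (2) classify the validation example correctly. The same holds for the choice of $A$ in (1).*

**Proof**

Take a 3-SAT formula with $J$ clauses. Besides $a_0$ we use two wires $v,v'$ of level 0. The other wires are specified by their intended values, which determine the forms $L_j$:

- $t_1=[2v-\tfrac52a_0]$, and for each variable $k$, $\ p_k=[4t_k]$ and $t_{k+1}=[4t_k-2p_k]$;
- $[2p_k-a_0]$ and $[-2p_k-a_0]$ for the two literals of variable $k$;
- for each clause, the clipped sum of its three literal wires and $2a_0$;
- the output $a_*$, the clipped sum of all clause wires and $-(J-1)a_0$.

The training set contains, with the parametrization of Theorem 2.1:

- each pattern of each gate exactly once, so that $M=1$;
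- $N_-=2G+1$ and $N_+=4G+4$ pins;
- six examples with margins $v/2,\ v/2,\ -v/2,\ v',\ v',\ -v'$.

The last six involve only $v$ and $v'$, and do not affect the proof of Lemma 2.1. If $l_*$ is the level of the output, the validation example has margin

$$a_*+2m\eta^{-6l_*}(v'-a_0). \tag{17}$$

For every $\lambda\ge0$ we have $v'=\min(1,1/(2\lambda))$. In equation (6) for $v$, the gates contribute at most $0.01$ in absolute value. The three examples for $v$ contribute $1$ if $v<-2$, $\ 1/2$ if $|v|<2$, and $-1/2$ if $v>2$. It follows that $|v|\le2$ always, that $v=2$ at $\lambda=1/10$, and that $v\le0.51$ at $\lambda=1/2$. By Lemma 2.1, for $0\le\lambda\le1$ we have $a_0=1$ and all wires take their intended values.

Suppose that the formula is satisfiable. The solution is continuous in $\lambda>0$, so $t_1$ takes every value in $[-1,1]$ as $\lambda$ ranges over $[1/10,1/2]$. Every sign vector $(p_k)$ arises from some $t_1$, by the backward recursion $t_k=(t_{k+1}+2p_k)/4$. For a satisfying sign vector, $a_*=v'=a_0=1$ and (17) is positive.

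Suppose that the formula is not satisfiable. For $\lambda\le1$, declare variable $k$ true when $p_k>0$. Some clause is then false, and its three literal wires equal $-1$. Its clause wire and $a_*$ equal $-1$ as well, so (17) is negative. For $\lambda>1$, equation (6) gives

$$a_0\ge\min\Big(1,\frac3{2\lambda}\Big)\ge\frac1\lambda,\qquad |a_*|\le\frac{m\eta^{-6l_*}}{2\lambda}.$$

Since $v'=1/(2\lambda)$, the margin (17) is again negative.

Finally, every solution of (1) solves (2) for some $\lambda\ge0$, and the solution $f$ of (2) for $\lambda>0$ is the unique solution of (1) with $A=\|f\|_K$. The reduction therefore applies to both machines. □

## 3 Discussion

Margin bounds have become very precise since [3, 10, 17]. Larsen and Schalburg [14] determined, up to constants, the best bound in terms of the margin and the margin error that holds for all hyperplanes. Hanneke and Kontorovich [13] gave sharp bounds for the SVM in the separable case. Such results bound the error from above. Theorems 2.1 and 2.2 concern the actual error, and show that it can be that of an arbitrary algorithm while the usual geometric quantities stay essentially fixed. By Corollary 2.1, a theory that determined the worst-case performance of one explicit family of SVMs would decide whether NP ⊆ BPP, whatever quantities it used.

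A second line of work studies the limits of convex losses. Long and Servedio [16] showed that their minimizers can fail under random label noise. Diakonikolas, Gouleakis and Tzamos [7] proved a failure under Massart noise, and gave the first efficient distribution-independent learner for that model. Daniely, Linial and Shalev-Shwartz [6] proved lower bounds for agnostic learning that allow arbitrary kernels. These results concern exact or approximate minimizers of the expected loss, with features depending on $x$ alone. Theorem 2.1 shows that the exact minimizer of the empirical loss, with tagged features, behaves differently. It overcomes Massart noise, and ruling it out as an agnostic learner would prove NP ⊄ BPP. We know of no earlier result in which a single SVM learns halfspaces under Massart noise, for all input distributions, from polynomially many examples.

The closest results in spirit are those of Abbe and Sandon [2] and of Abbe et al. [1], who showed that stochastic gradient descent on a suitable neural network can simulate any efficient learner. There the computation is carried by a nonlinear architecture and a sequence of updates. Here the model is linear and the objective is minimized once, so the computation has to be assembled from the random examples. The restriction to linear learners is natural, since an SVM with an efficient feature map of polynomial dimension is itself a polynomial time learner of linear classifiers.

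Several ingredients of the proofs are known. That linear programs evaluate circuits goes back to Dobkin, Lipton and Reiss [9]. Giving each example a private coordinate is a device from [17], and the good performance of interpolating kernel machines was emphasized in [4]. Gärtner, Jaggi and Maria [11] constructed SVMs with exponentially long regularization paths. Making one path or one parameter enumerate an exponential search space is an idea used for other problems in [8, 18]. The new step in Theorems 2.1 and 2.2 is to obtain reliable gates from examples with unknown labels and random multiplicities.

Tags are unnecessary when the inputs rarely repeat. Suppose that $\sum_xP(x)^2\le\delta/m^2$, and replace the tag by a hash of $x$, drawn once from an $(m+1)$-wise independent family. The training inputs and a test input are distinct with probability at least $1-\delta$, and then their hashes are independent and uniform. The expected error therefore changes by at most $\delta$, and the kernel becomes a random kernel on $X$ alone.

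Our kernels are not meant for practice, and the results say nothing against geometric explanations for a particular kernel such as the Gaussian. They depend on $m$, and they use numbers of polynomial length whose magnitudes span an exponential range. Likewise, Theorem 2.3 concerns exact tuning and not the search of a small grid. It remains open whether one kernel can serve all sample sizes, and whether all polynomial time linear learners can be reproduced when the radius, the norm and the inverse scale of the predictions are all polynomially bounded.
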